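\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Fhat}{\widehat{\mathrm{FDP}}}
\newcommand{\CS}{C^{\mathrm{S}}}
\newcommand{\Cs}{C^{\sharp}}
\newcommand{\rt}{\rho_{\mathrm{thr}}}
\newcommand{\ra}{\rho_{\mathrm{all}}}

\title{LEDGER: An Exact Framework and the Optimal Discovery Rate\\ for Online FDR Control with Conditional $e$-Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SCORE theorem of Kuang, Gang and Xia gives a sufficient condition for online false discovery rate (FDR) control with conditionally valid $e$-values. We replace it by a necessary and sufficient one. Our estimator of the false discovery proportion keeps one account for each possible number of false discoveries. It improves on the SCORE estimator on every path, and it yields the exact worst-case FDR of a deterministic rule when hypotheses may be chosen adaptively. We then determine how much power is available. On i.i.d.\ $e$-values the SCORE procedures reject a vanishing fraction of the hypotheses. We construct a procedure, LEDGER, whose FDR guarantee needs only conditional validity and whose discovery rate is positive and arbitrarily close to the best possible for a threshold rule. This holds under a tail condition that is also necessary. A randomized version approaches the best rate of any procedure based on $e$-values, even an offline one that is valid only under independence.
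\end{abstract}

\section{Introduction}

In online multiple testing, hypotheses arrive one at a time and each receives an irrevocable decision. The aim is to make many discoveries while keeping the false discovery rate (FDR) \citep{bh} below a level $\alpha$ at all times. Alpha-investing \citep{fs}, LORD \citep{jm} and SAFFRON \citep{saffron} approach this by managing an error budget, and the FDR guarantees in this line of work rest on independence or positive dependence. The procedures e-LOND \citep{xr24}, e-LORD and e-SAFFRON \citep{egai} use $e$-values to avoid such assumptions, at a considerable cost in power.

\citet{score} recovered part of this power. Their main result (Theorem 3.2) shows that, for conditionally valid $e$-values, evidence in excess of the rejection threshold can be returned to the budget. This gives the SCORE procedures. Their more powerful SCORE$^+$ procedures divide all past costs by the current number of discoveries, and require an extra assumption, conditional positive quadrant dependence (CPQD). More recently, \citet{xfr} improved e-LOND under arbitrary dependence through closure and donations. These results leave open which rules are valid for conditional $e$-values, and how many discoveries a valid rule can make.

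We answer both questions. Our contributions are the following.
\begin{itemize}
\item We give an \textbf{exact form of the SCORE theorem} (Theorem~\ref{thm:ledger}). It contains the original, and it certifies every valid deterministic rule.
\item We justify \textbf{retroactive updates without CPQD}, at the price of a second-moment correction that can be made arbitrarily small (Theorem~\ref{thm:retro}). This leads to the LEDGER procedure.
\item We find the \textbf{optimal discovery rate} on i.i.d.\ $e$-values and show that LEDGER approaches it without knowing their distribution (Theorem~\ref{thm:rate}). The rate of SCORE is zero. That of SCORE$^+$ is suboptimal, by a factor that can be arbitrarily large. Each SCORE procedure is contained in a rule with the same FDR level and a positive rate (Corollary~\ref{cor:contain}).
\end{itemize}
All proofs are in the appendix.

\section{Problem Formulation}

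Let $(\F_t)$ be a complete filtration. Hypothesis $H_t$ comes with an $\F_t$-measurable $e_t\in[0,\infty)$, and $N_t\in\{0,1\}$ indicates that $H_t$ is null. We call $(e_t,N_t)_{t\ge1}$ a \emph{stream} if $N_t$ is $\F_{t-1}$-measurable and
\begin{equation}\label{eq:valid}
\E[e_t\mid\F_{t-1}]\le1\quad\text{on }\{N_t=1\}.
\end{equation}
Thus the next hypothesis may be chosen in the light of earlier data. A fixed null set, as in \citet{score}, is a special case. For decisions $\delta_t\in\{0,1\}$, put
\[
R_t=\sum_{j\le t}\delta_j,\qquad V_t=\sum_{j\le t}N_j\delta_j,\qquad
\FDP(t)=\frac{V_t}{R_t\vee1},\qquad \FDR(t)=\E[\FDP(t)].
\]
A rule is \emph{valid at level $\alpha$} if $\FDR(t)\le\alpha$ for every $t$ and every stream. We consider three nested classes of rules.
\begin{enumerate}
\item A \emph{threshold rule} has $\delta_t=\I(\alpha_te_t\ge1)$, where $\alpha_t\in[0,1)$ is a Borel function of $e_1,\dots,e_{t-1}$. We regard the SCORE and SCORE$^+$ procedures as threshold rules with levels in $(0,1)$, as in their original formulation.
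\item A \emph{deterministic rule} takes $\delta_t$ to be a Borel function of $e_1,\dots,e_t$ that vanishes when $e_t=0$.
\item A \emph{randomized rule} has $\delta_t=\I(U_t<\varphi_t(e_t))$. The function $\varphi_t:[0,\infty)\to[0,1]$ is determined by earlier $e$-values and decisions. The variable $U_t$ is uniform on $[0,1)$, $\F_t$-measurable and independent of $(\F_{t-1},e_t)$.
\end{enumerate}

\section{An Exact Framework via Ledgers}

We first recall the SCORE theorem. Let $O_j=(\alpha_je_j-1)_+$, and let $C_j$ be integrable costs with $\E[\alpha_je_j\mid\F_{j-1}]\le\E[C_j\mid\F_{j-1}]$ for null $j$. Put $\CS_j=(C_j-O_j)_+$. \citet[Theorem 3.2]{score} prove that $\E[\delta_j\mid\F_{j-1}]\le\E[\CS_j\mid\F_{j-1}]$ for null $j$, and deduce
\[
\FDR(t)\le\E\big[\Fhat_{\mathrm{S}}(t)\big],\qquad
\Fhat_{\mathrm{S}}(t)=\sum_{j\le t}\frac{\CS_j}{R_{j-1}+1}.
\]

We read $(\delta_j-\CS_j)/(R_{j-1}+1)$ as the payoff of a bet against $H_j$. The following standard fact, which also underlies \citet{vw}, says that linear payoffs suffice.

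\begin{lemma}\label{lem:linear}
Let $f:[0,\infty)\to\mathbb{R}$ satisfy $\int f\,dP\le0$ for every law $P$ supported on at most two points and with mean at most one. Then $f(x)\le b(x-1)$ for all $x\ge0$, where $b=\sup_{y>1}f(y)_+/(y-1)\in[0,-f(0)]$.
\end{lemma}

The new step is to let the bet depend on the number $v$ of false discoveries made so far. This number is unknown, so we keep an account for each of its possible values.

A \emph{system of bets} consists of $\F_t$-measurable variables $G_t(v)$, $0\le v<t$, such that $N_tG_t(v)$ is integrable and $\E[N_tG_t(v)\mid\F_{t-1}]\le0$. It is \emph{linear} if $G_t(v)=b_t(v)(e_t-1)$, where $b_t(v)\in[0,1]$ is a universally measurable function of $e_1,\dots,e_{t-1}$. By \eqref{eq:valid}, linear bets form a system of bets for every stream. The \emph{ledger} is defined by $L_0(0)=0$ and
\begin{equation}\label{eq:ledger}
L_t(v)=\max\big\{L_{t-1}(v),\;L_{t-1}(v-\delta_t)-G_t(v-\delta_t)\big\},\qquad 0\le v\le R_t,
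\end{equation}
where a term is omitted if its argument lies outside $\{0,\dots,R_{t-1}\}$. The first term treats $H_t$ as non-null and the second treats it as null. An update takes $O(R_t+1)$ operations. Our estimator is
\[
\Fhat_{\mathrm{L}}(t)=\max_{0\le v\le R_t}\Big\{\frac{v}{R_t\vee1}+L_t(v)\Big\}.
\]

\begin{theorem}\label{thm:ledger}
\begin{enumerate}
\item[(a)] For every rule, stream and system of bets, $\FDR(t)\le\E[\Fhat_{\mathrm{L}}(t)]$.
\item[(b)] Under the hypothesis of the SCORE theorem, $G_j(v)=(\delta_j-\CS_j)/(R_{j-1}+1)$ is a system of bets, and for this system
\[
\Fhat_{\mathrm{L}}(t)=\sum_{j\le t}\Big(\frac{\CS_j-\delta_j}{R_{j-1}+1}+\frac{\delta_j}{R_t\vee1}\Big)_+\le\Fhat_{\mathrm{S}}(t).
\]
\item[(c)] For every deterministic rule,
\begin{equation}\label{eq:minimax}
\sup_{\text{streams}}\ \sup_t\ \FDR(t)=\min_{\text{linear bets}}\ \sup_{t,\,e_1,\dots,e_t}\Fhat_{\mathrm{L}}(t).
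\end{equation}
Hence the rule is valid at level $\alpha$ if and only if some linear bets keep $\Fhat_{\mathrm{L}}(t)\le\alpha$ on every path.
\item[(d)] Suppose a deterministic rule never rejects an $e$-value equal to $1$, and inserting such $e$-values leaves its other decisions unchanged. Then \eqref{eq:minimax} also holds with the supremum restricted to streams with a fixed null set.
\end{enumerate}
\end{theorem}

Parts (a) and (b) imply the FDR bound of the SCORE theorem. By part (c), no further refinement of the accounting can certify a deterministic rule that the ledger misses.

\section{Applications: Sharp Costs}

\subsection{Improving the SCORE Costs}

A \emph{test} is a pair $T=(\varphi,a)$, where $\varphi:[0,\infty)\to[0,1]$ is a Borel rejection function and $a\ge0$ is a \emph{slope}. Its \emph{sharp cost} is
\[
C_T(x)=\big(\varphi(x)-a(x-1)\big)_+ .
\]
For predictable tests $T_t=(\varphi_t,a_t)$ write $\Cs_t=C_{T_t}(e_t)$. Since $\varphi_t(e_t)-\Cs_t\le a_t(e_t-1)$,
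\begin{equation}\label{eq:cost}
\E[\delta_t\mid\F_{t-1}]\le\E[\Cs_t\mid\F_{t-1}]\quad\text{on }\{N_t=1\}.
\end{equation}
Conversely, suppose a cost function $C\ge0$ has this property for every null law. Lemma~\ref{lem:linear} with $f=\varphi-C$ shows that $C\ge C_{(\varphi,a)}$ for some $a$. For SCORE the gap is explicit.

\begin{proposition}\label{prop:cost}
Let $\CS_t=\big(\alpha_t(1-\lambda_te_t)/(1-\lambda_t)-O_t\big)_+$ with $\lambda_t\in[0,1)$. This is the cost of SCORE-SAFFRON and, for $\lambda_t=0$, of SCORE-LOND and SCORE-LORD. With the same threshold and the slope $a_t=\alpha_t/(1-\lambda_t)$,
\[
\Cs_t+\alpha_te_t\I(e_t<1)\le\CS_t .
\]
\end{proposition}

Thus small $e$-values earn a refund too. Moreover, the slope need not be tied to the threshold, and we shall optimize the two separately.

\subsection{Connection to Existing Work}

The donation wealth of \citet{xfr} is, up to an affine change, our estimator with the deterministic stakes $b_j(v)=\alpha\gamma_j$, where $\gamma_j$ are the e-LOND weights. In particular, a refund from unrejected $e$-values already appears there. That paper also uses a dynamic program, indexed by subset size, to evaluate a closed version of e-LOND.

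Necessary and sufficient closure principles for the FDR were given by \citet{closure} and \citet{deheide}. They use an $e$-value or an $e$-process for every subset of the hypotheses. \citet{sunwang} found complete classes of offline procedures under arbitrary dependence, and \citet{fr} showed that admissible online true-discovery guarantees must use test martingales. The proof of Theorem~\ref{thm:ledger}(c) is a superhedging argument in the style of \citet{sv} and \citet{vw}. Its additional content is that $R_t+1$ numbers suffice in place of one for each subset.

SupLORD \citep{xr22} earlier used martingale bounds to control the FDR with a growing budget, assuming only conditionally superuniform $p$-values. Our randomized tests are a form of the stochastic rounding of \citet{xr23}. To our knowledge, the optimal rates of Section~\ref{sec:power} have not been determined before.

\section{Retroactive Wealth Updates without CPQD}

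\subsection{A Second-Moment Bound}

The denominator $R_t\vee1$ cannot be used without some correction, as the stress test of \citet{score} illustrates. The correction below involves the \emph{square} of the local denominator, so it stays bounded even when total spending grows linearly. We charge each test to a local account ($g_t=0$) or to a global account ($g_t=1$).

\begin{theorem}\label{thm:retro}
Let the tests $T_t$ and the flags $g_t\in\{0,1\}$ be predictable, with each $a_t$ bounded. For every stream,
\[
\FDR(t)\le\E\bigg[\sum_{j\le t}\frac{(1-g_j)\Cs_j}{R_{j-1}+1}+\frac{\sum_{j\le t}g_j\Cs_j}{R_t\vee1}\bigg]
+\bigg(\E\sum_{j\le t}\frac{g_j(1+a_j)\Cs_j}{(R_{j-1}\vee1)^2}\bigg)^{1/2}.
\]
\end{theorem}

\subsection{The LEDGER Procedure}

For a law $Q$ on $[0,\infty)$, the \emph{rate} and \emph{mean cost} of a test are $r_Q(T)=\int\varphi\,dQ$ and $\kappa_Q(T)=\int C_T\,dQ$. We extend both linearly to finite mixtures of tests. The \emph{idle} test is $(0,0)$.

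Fix $0<\beta<\alpha<1$ and put
\[
\varepsilon=(\alpha-\beta)/3,\qquad\beta'=\beta+\varepsilon,\qquad n_0=\lceil6\alpha/\varepsilon^2\rceil,\qquad
B_t=\beta'R_t-\sum_{j\le t}g_j\Cs_j .
\]
Let $\hat Q_t$ be the empirical law of $e_1,\dots,e_t$, and let $\hat m_t=\int(1-x)_+\,d\hat Q_t$. The procedure has two versions.
\begin{itemize}
\item The \emph{threshold version} uses the tests $(\I(x\ge c),a)$ with $c>1$.
\item The \emph{randomized version} uses the tests $(s+s'\psi_a,a)$, where $\psi_a(x)=\min\{1,a(x-1)_+\}$, $s,s'\ge0$ and $s+s'\le1$.
\end{itemize}
Both versions learn a plan from past $e$-values, collect initial discoveries through probes, and then follow the plan in runs.

\paragraph{Plans.} Epoch $k\ge1$ consists of the times $2^k<t\le2^{k+1}$. Let $\mathcal D_k$ contain the idle test and all tests of the chosen form whose parameters are multiples of $2^{-k}$ in $[0,k]$ and whose slope is at most $A_k=2/(\hat m_{2^k}+1/k)$. Among mixtures over $\mathcal D_k$, maximize the rate under $\hat Q_{2^k}$, subject to the mean cost under $\hat Q_{2^k}$ being at most $\beta$ times that rate. This linear program has an optimal vertex that mixes at most two tests, with weights $w$ and $1-w$. Ties are broken in a fixed order. The \emph{planned test} at time $t$ is the first of the two if $\lfloor wt\rfloor>\lfloor w(t-1)\rfloor$, and the second otherwise.

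\paragraph{Probes.} Probe $i$ has budget $\varepsilon_i=\varepsilon2^{-i}$ and uses the local account. It stays idle until a time $t$ at which some integer $2\le c\le t^{1/3}$ satisfies $\hat Q_t[c,\infty)\ge2/(\varepsilon_ic)$. With the smallest such $c$, it applies the test $(\I(x\ge c),1/c)$ to the next $\lfloor\varepsilon_ic\rfloor$ hypotheses and then ends.

\paragraph{Runs.} The procedure begins with probe $1$. Suppose a probe ends at time $t$ and $\ell-1$ runs have been started. If $B_t\ge\ell$, run $\ell$ starts. Otherwise the next probe starts. A run applies the planned test $(\varphi_t,a_t)$, using the global account, for as long as
\begin{equation}\label{eq:gate}
R_{t-1}\ge n_0\qquad\text{and}\qquad1+a_t\le\min\Big\{B_{t-1},\,2\sqrt{R_{t-1}/n_0}\Big\}.
\end{equation}
When \eqref{eq:gate} first fails, the run ends and the next probe starts.

\begin{proposition}\label{prop:valid}
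Both versions of LEDGER are valid at level $\alpha$.
\end{proposition}

\section{Long-Run Power}\label{sec:power}

Validity is still required for all streams, but we now measure power when $e_1,e_2,\dots$ are i.i.d.\ with an unknown law $Q$, as in a two-group model. Write $e$ for a variable with law $Q$, and drop the subscript $Q$ from $r$ and $\kappa$. We assume throughout that $m=\E(1-e)_+>0$.

\subsection{The Optimal Rate}

For $\beta>0$, let $\ra(\beta)$ be the supremum of $r$ over finite mixtures of tests with $\kappa\le\beta r$. Define $\rt(\beta)$ in the same way, using only $\varphi(x)=\I(x\ge c)$ with $1<c\le\infty$. We need the tail condition
\begin{equation}\label{eq:tail}
\limsup_{c\to\infty}\ c\,Q[c,\infty)=\infty .
\end{equation}
Both main simulations of \citet{score} satisfy it. Their $e$-values are i.i.d., even in the autoregressive model, with tails $c^{-1/5+o(1)}$ and $c^{-3/40+o(1)}$.

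\begin{lemma}\label{lem:rho}
With $\Gamma(a)=\E\min\{1,a(e-1)\}$,
\[
\ra(\beta)=\sup\Big\{r\in[0,1]:\ (1-\beta)r\le\max_{0\le a\le\beta r/m}\Gamma(a)\Big\}.
\]
The value of $\ra$ is unchanged if only the tests of the randomized version are allowed. Under \eqref{eq:tail}, $\rt$ and $\ra$ are positive and continuous on $(0,\infty)$.
\end{lemma}

Say that a procedure \emph{achieves rate $r$} if $\PP(R_n\ge rn)\to1$.

\begin{theorem}\label{thm:rate}
In (a)--(c), assume \eqref{eq:tail}.
\begin{enumerate}
\item[(a)] Almost surely, $R_t/t\to\rt(\beta)$ for the threshold version of LEDGER, and $R_t/t\to\ra(\beta)$ for the randomized version.
\item[(b)] No threshold rule that is valid at level $\alpha$ achieves a rate above $\rt(\alpha)$.
\item[(c)] For each $n$, take any procedure, possibly offline and randomized, that controls the FDR at level $\alpha$ for all vectors of $n$ independent $e$-values with a fixed null set. This sequence achieves no rate above $\ra(\alpha)$.
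\item[(d)] If \eqref{eq:tail} fails, so that $K=\sup_cc\,Q[c,\infty)<\infty$, then every threshold rule that is valid at level $\alpha$ makes no discovery at all with probability at least $(1-\alpha)^{K/m^2}$.
\end{enumerate}
\end{theorem}

Letting $\beta\uparrow\alpha$, the supremum of the rates achieved by valid threshold rules is $\rt(\alpha)$ under \eqref{eq:tail}, and zero otherwise. For randomized rules under \eqref{eq:tail} it is $\ra(\alpha)$, and neither independence nor offline access would raise it. Part (c) covers e-BH \citep{wr}, its closure \citep{closure}, the procedures of \citet{xfr}, and FDR procedures for $p$-values applied to $\min\{1,1/e_t\}$.

\subsection{Comparison with SCORE and SCORE$^+$}

\begin{proposition}\label{prop:compare}
\begin{enumerate}
\item[(a)] If a threshold rule satisfies $\sum_{j\ge1}\Cs_j/(R_{j-1}+1)\le\alpha$ for some predictable slopes, then $R_t/t\to0$ almost surely. This includes SCORE-LOND, SCORE-LORD and SCORE-SAFFRON.
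\item[(b)] Assume \eqref{eq:tail} and $Q(0,1)>0$. There is $\beta_0<\alpha$ such that SCORE$^+$-LORD and SCORE$^+$-SAFFRON, with any tuning, satisfy $\limsup R_t/t\le\rt(\beta_0)$ almost surely. Moreover, $\rt(\beta)>\rt(\beta_0)$ for all $\beta>\beta_0$, unless $\rt(\beta_0)$ already equals the trivial bound $Q(1,\infty)$.
\end{enumerate}
\end{proposition}

The gap in (b) can be large. Let null $e$-values equal $1-\eta$, and let a fraction $\pi$ of the hypotheses be non-null with $\PP(e\ge c)=c^{-1/2}$ for $c\ge1$. SCORE$^+$ pays at least $\alpha_j$ for each null. Its average level $\bar\alpha_t$ therefore satisfies $(1-\pi)\bar\alpha_t\le\alpha R_t/t+o(1)$, while Jensen's inequality gives $R_t/t\le\pi\sqrt{\bar\alpha_t}+o(1)$. Its limiting power is thus at most $\alpha\pi/(1-\pi)$, which is below $0.022$ for $\alpha=0.05$ and $\pi=0.3$. In contrast, the test $(\I(x\ge c),1/(c-1))$ has rate $\pi/\sqrt c$ and mean cost $(1-\pi)\eta/(c-1)$. So the limiting power of the threshold version of LEDGER tends to $1$ as $\eta\to0$.

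LEDGER starts slowly and need not make the same early discoveries as SCORE. These can all be kept, because the savings in Proposition~\ref{prop:cost} can pay for a copy of LEDGER.

\begin{corollary}\label{cor:contain}
For each of SCORE-LOND, SCORE-LORD and SCORE-SAFFRON at level $\alpha$, there is a threshold rule, valid at the same level, that makes all of its discoveries on every path. This rule satisfies $\liminf R_t/t>0$ almost surely whenever \eqref{eq:tail} holds and $Q(0,1)>0$.
\end{corollary}

\section{Conclusion}

Indexing the accounts by the number of false discoveries turns the SCORE theorem into a characterization of FDR control under conditional validity. Sharp costs and a corrected retroactive denominator then approach the optimal discovery rate, with no assumption of positive dependence.

The optimality is of first order and is proved for i.i.d.\ $e$-values. It concerns procedures that know only that the inputs are $e$-values, and knowledge of the null law can give more power. The start-up phase of LEDGER is designed for the weakest tail condition, and we make no claim about its performance on short streams. Second-order rates and optimal rates for dependent $e$-values remain open.

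\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:linear}}
Point masses give $f(x)\le0$ for $x\le1$. For $x<1<y$, the law on $\{x,y\}$ with mean one gives
\[
\frac{f(y)}{y-1}\le\frac{-f(x)}{1-x}.
\]
The right side is nonnegative, so $b\le-f(x)/(1-x)$. This proves the claim for $x<1$, and also that $b\le-f(0)$. The claim for $x=1$ is $f(1)\le0$, and for $x>1$ it follows from the definition of $b$. \qed

\subsection{Proof of Theorem~\ref{thm:ledger}}

\textbf{Part (a).} Let $M_t=\sum_{j\le t}N_jG_j(V_{j-1})$. Since $V_{j-1}$ is $\F_{j-1}$-measurable and takes finitely many values, $\E M_t\le0$. By induction, $L_t(V_t)\ge-M_t$: use the first term of \eqref{eq:ledger} when $N_t=0$ and the second when $N_t=1$. Hence $\FDP(t)\le\Fhat_{\mathrm L}(t)+M_t$. Take expectations.

\medskip\noindent\textbf{Part (b).} Since $\delta_j\le\alpha_je_j-O_j$, we have $\delta_j-\CS_j\le\alpha_je_j-C_j$. So the $G_j$ form a system of bets. They do not depend on $v$, and \eqref{eq:ledger} gives
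\[
L_t(v)=\max\Big\{-\sum_{j\in S}G_j:\ S\subseteq\{1,\dots,t\},\ \sum_{j\in S}\delta_j=v\Big\}.
\]
Maximizing over $v$ gives $\Fhat_{\mathrm L}(t)=\sum_{j\le t}(\delta_j/(R_t\vee1)-G_j)_+$, which is the stated formula. The inequality holds because $R_t\ge R_{j-1}+1$ when $\delta_j=1$.

\medskip\noindent\textbf{Part (c).} Let $\alpha^*$ be the left side of \eqref{eq:minimax}. By (a), it suffices to find linear bets with $\Fhat_{\mathrm L}\le\alpha^*$ on every path.

\emph{Step 1: The value function.} For a finite sequence $x$ of $e$-values, let $R(x)$ be the number of rejections and $\delta(x)$ the last decision. Write $xy$ for $x$ followed by $y$. For $0\le v\le R(x)$, put $\Phi_0(x,v)=v/(R(x)\vee1)$ and
\[
\Phi_{n+1}(x,v)=\max\Big\{\Phi_0(x,v),\ \sup_{y\ge0}\Phi_n(xy,v),\ \sup_P\int\Phi_n\big(xy,v+\delta(xy)\big)\,P(dy)\Big\},
\]
where $P$ ranges over the laws in Lemma~\ref{lem:linear}. The three terms correspond to stopping, presenting a non-null hypothesis, and presenting a null one. The functions $\Phi_n$ take values in $[0,1]$ and increase to a limit $\Phi$.

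Fix $n$ and $\eta>0$. Start from $(\emptyset,0)$, and at each node choose an option within $\eta/n$ of the maximum. This builds a finite probability tree of depth at most $n$, on whose leaves $\Phi_0$ has mean at least $\Phi_n(\emptyset,0)-\eta$. Continue each leaf with non-null $e$-values equal to $0$, which are never rejected. The result is a stream with $\FDR(n)\ge\Phi_n(\emptyset,0)-\eta$. Hence $\Phi(\emptyset,0)\le\alpha^*$.

\emph{Step 2: The bets.} Letting $n\to\infty$ in the recursion gives $\Phi(xy,v)\le\Phi(x,v)$. It also shows that $f(y)=\Phi(xy,v+\delta(xy))-\Phi(x,v)$ satisfies the hypothesis of Lemma~\ref{lem:linear}. The lemma provides $b(x,v)\in[0,1]$ with
\[
\Phi\big(xy,v+\delta(xy)\big)\le\Phi(x,v)+b(x,v)(y-1)\qquad\text{for all }y\ge0 .
\]
Take $b_t(v)=b((e_1,\dots,e_{t-1}),v)$ for $v\le R_{t-1}$, and $b_t(v)=0$ otherwise. Apply the two inequalities for $\Phi$ to the two terms of \eqref{eq:ledger}. By induction on $t$,
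\[
L_t(v)+\Phi\big((e_1,\dots,e_t),v\big)\le\alpha^*,\qquad0\le v\le R_t .
\]
Since $\Phi\ge\Phi_0$, this gives $\Fhat_{\mathrm L}(t)\le\alpha^*$.

\emph{Step 3: Measurability.} We use the following facts \citep[Chapter 7]{bs}. Upper semianalytic functions are universally measurable. They are closed under sums, countable suprema, multiplication by nonnegative Borel functions, Borel substitutions, and suprema over a Borel parameter. Compositions of universally measurable maps are universally measurable.

It follows that $\Phi$ is upper semianalytic, and so is
\[
(x,u)\mapsto\sup_{y>1}\frac{(\Phi(xy,v+\delta(xy))-u)_+}{y-1}.
\]
Substituting $u=\Phi(x,v)$ shows that $b(\cdot,v)$ is universally measurable.

\medskip\noindent\textbf{Part (d).} Given a stream, replace $e_t$ by the pair $(e_t,1)$ if $N_t=1$, and by $(1,e_t)$ if $N_t=0$. Declare the odd positions null and the even positions non-null, and use the $\sigma$-field $\F_t$ at both times $2t-1$ and $2t$. This is a stream with a fixed null set. Its FDP at time $2t$ equals the original $\FDP(t)$. \qed

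\subsection{Proof of Proposition~\ref{prop:cost}}
From $\delta_t\le\alpha_te_t-O_t$ we get
\[
\delta_t-a_t(e_t-1)\le\alpha_te_t-O_t-\frac{\alpha_t(e_t-1)}{1-\lambda_t}=\frac{\alpha_t(1-\lambda_te_t)}{1-\lambda_t}-O_t,
\]
so $\Cs_t\le\CS_t$. If $e_t<1$, then $\delta_t=O_t=0$ and $\CS_t-\Cs_t=a_t\{(1-\lambda_te_t)-(1-e_t)\}=\alpha_te_t$. \qed

\subsection{Proof of Theorem~\ref{thm:retro}}
Put $X_j=\delta_j-\Cs_j$ and $Z_t=\sum_{j\le t}N_jg_jX_j$. These variables are bounded, and
\[
\FDP(t)\le\sum_{j\le t}\frac{N_j(1-g_j)\delta_j}{R_{j-1}+1}+\frac{\sum_{j\le t}g_j\Cs_j}{R_t\vee1}+\frac{(Z_t)_+}{R_t\vee1}.
\]
By \eqref{eq:cost}, the first sum has mean at most $\E\sum_{j\le t}(1-g_j)\Cs_j/(R_{j-1}+1)$.

Let $Y_t$ be the square of the last term. Since $R_j\ge R_{j-1}$ and $(z+x)_+^2\le(z_++x)^2$,
\[
Y_j\le Y_{j-1}+N_jg_j\,\frac{2(Z_{j-1})_+X_j+X_j^2}{(R_{j-1}\vee1)^2}.
\]
The cross term has nonpositive mean by \eqref{eq:cost}. Write $\varphi=\varphi_j(e_j)$. Since $0\le\Cs_j\le\varphi+a_j$,
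\[
\E[X_j^2\mid\F_{j-1},e_j]=\varphi-2\varphi\Cs_j+(\Cs_j)^2\le\varphi+a_j\Cs_j .
\]
By \eqref{eq:cost} again, $\E[X_j^2\mid\F_{j-1}]\le(1+a_j)\E[\Cs_j\mid\F_{j-1}]$ on $\{N_j=1\}$. Summing over $j$ bounds $\E Y_t$ by the expectation under the square root in the theorem. Finally, $\E\sqrt{Y_t}\le\sqrt{\E Y_t}$. \qed

\subsection{Proof of Proposition~\ref{prop:valid}}
The test $(\I(x\ge c),1/c)$ costs at most $1/c$. So probe $i$ costs at most $\varepsilon_i$, and the local term in Theorem~\ref{thm:retro} is at most $\varepsilon$.

Let $S_t=\sum_{j\le t}g_j\Cs_j$. If $g_j=1$, then $\Cs_j\le1+a_j\le B_{j-1}$, so $S_j\le\beta'R_{j-1}$. Hence the global term is at most $\beta'$. Also $R_{j-1}\ge n_0\vee(S_j/\beta')$ when $g_j=1$, so \eqref{eq:gate} gives
\[
\sum_{j\le t}\frac{g_j(1+a_j)\Cs_j}{(R_{j-1}\vee1)^2}
\le\frac{2}{\sqrt{n_0}}\sum_{j\le t}\frac{S_j-S_{j-1}}{\{n_0\vee(S_j/\beta')\}^{3/2}}
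\le\frac{2}{\sqrt{n_0}}\int_0^\infty\frac{du}{\{n_0\vee(u/\beta')\}^{3/2}}
=\frac{6\beta'}{n_0}\le\varepsilon^2 .
\]
Thus $\FDR(t)\le\varepsilon+\beta'+\varepsilon=\alpha$. \qed

\subsection{Proof of Lemma~\ref{lem:rho}}
For every test, $C_T(x)\ge a(1-x)_+$ and $\varphi(x)-C_T(x)=\min\{\varphi(x),a(x-1)\}$. Therefore
\begin{equation}\label{eq:basic}
\kappa(T)\ge am,\qquad r(T)-\kappa(T)\le\Gamma(a).
\end{equation}
The function $\Gamma$ is continuous and concave. So a mixture with $\kappa\le\beta r$ and mean slope $a$ satisfies $am\le\beta r$ and $(1-\beta)r\le\Gamma(a)$.

Conversely, let $r\in[0,1]$ and $a\ge0$ satisfy these two inequalities. If $r\le\E\psi_a(e)$, choose $\varphi=s'\psi_a$ with rate $r$. Its mean cost with slope $a$ is $am\le\beta r$. Otherwise choose $\varphi=s+(1-s)\psi_a$ with rate $r$. Its mean cost is $r-\Gamma(a)\le\beta r$. This proves the first two claims.

Now let $\rho$ be either function, and fix $\beta_0>0$. By \eqref{eq:tail}, some test $T_0=(\I(x\ge c),1/c)$ has rate $r_0>0$ and mean cost at most $1/c\le\beta_0r_0/2$. Hence $\rho(\beta_0)>0$. Let $\beta_0\le\beta_1<\beta_2$ be such that $w=2(\beta_2-\beta_1)/(\beta_0r_0)\le1$. Take a mixture feasible for $\beta_2$, and mix in $T_0$ with weight $w$. The result satisfies
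\[
\beta_1r-\kappa\ge-(\beta_2-\beta_1)+w\beta_0r_0/2=0.
\]
So $\rho(\beta_2)-w\le\rho(\beta_1)\le\rho(\beta_2)$, and $\rho$ is continuous. \qed

\medskip
We record two consequences for later use.
\begin{itemize}
\item[(P1)] Replacing a slope $a>1/m$ by $0$ lowers the mean cost, by \eqref{eq:basic}.
\item[(P2)] Assume \eqref{eq:tail}. If the rates and mean costs of a sequence of mixtures converge to $(r,\kappa)$ with $\kappa\le\beta r$, then $r\le\rho(\beta)$. Indeed, if $r>0$, the mixtures are eventually feasible for any larger $\beta$, and $\rho$ is continuous.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:rate}(a)}
Let $\rho$ be $\rt$ or $\ra$, according to the version. We use the filtration generated by the $e_t$ and $U_t$. Let $\Delta_t$ be the supremum of $|\hat Q_t-Q|$ over half-lines. The Dvoretzky--Kiefer--Wolfowitz inequality $\PP(\Delta_t>u)\le2\exp(-2tu^2)$ and the Borel--Cantelli lemma show that, almost surely, $\Delta_t\le t^{-1/3}$ for all large $t$.

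\medskip\noindent\textbf{Step 1: The plans converge.} Let $r_k$ and $\kappa_k$ be the rate and mean cost under $Q$ of the plan for epoch $k$. For $T\in\mathcal D_k$, the function $\varphi$ is monotone, and $C_T(x)=(\varphi(x)-\min\{1,a(x-1)\})_+$ has total variation at most $2+A_k$. So empirical and true rates and mean costs differ by at most $(2+A_k)\Delta_{2^k}$. This tends to $0$ because $A_k\to2/m$. In particular, $\kappa_k\le\beta r_k+o(1)$.

Take $\beta''<\beta$ and a mixture of tests of the chosen form, or idle tests, with $r>0$ and $\kappa\le\beta''r$. By (P1) in the threshold case, and by the proof of Lemma~\ref{lem:rho} in the randomized case, it suffices to consider slopes at most $1/m$. Approximate all parameters from below by dyadic rationals. By dominated convergence, $r$ and $\kappa$ change arbitrarily little, so the strict inequality $\kappa<\beta r$ persists. The approximating mixture is therefore feasible for the empirical program for all large $k$. This gives $\liminf r_k\ge\rho(\beta'')$.

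By continuity and (P2), $r_k\to\rho(\beta)$ almost surely. Put $A=3/m$ and $d=\varepsilon\rho(\beta)/2>0$. Almost surely, for all large $k$,
\begin{equation}\label{eq:drift}
A_k\le A\qquad\text{and}\qquad\beta'r_k-\kappa_k\ge d .
\end{equation}

\medskip\noindent\textbf{Step 2: The probes succeed.} By \eqref{eq:tail}, for each $i$ some integer $c\ge2$ has $Q[c,\infty)>2/(\varepsilon_ic)$. So every probe ends, almost surely. The selected $c$ satisfies $\varepsilon_ic\ge2$. When $\Delta_t\le t^{-1/3}\le1/c$, it also satisfies $Q[c,\infty)\ge1/(\varepsilon_ic)$. The probe then makes a discovery with conditional probability at least $1-\exp(-1/2)$.

Suppose there are infinitely many probes. By the conditional Borel--Cantelli lemma, they make infinitely many discoveries. Each such discovery raises $B_t$ by $\beta'$, and probes never lower it. So infinitely many runs start, and all of them end.

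\medskip\noindent\textbf{Step 3: Some run never ends.} Let $E_\ell$ be the event that \eqref{eq:drift} holds for every epoch containing a time greater than $\ell$. Then $\PP(E_\ell)\to1$. Let $\sigma$ be the stopping time after which run $\ell$ starts. On $\{\sigma<\infty\}$ we have $\sigma\ge R_\sigma\ge B_\sigma\ge\ell$.

Let $T_t=(\varphi_t,a_t)$ now denote the planned test, whether or not it is used. Let $D_t$ be the increment of $B$ that it would produce, and let $\mu_t=\beta'r(T_t)-\kappa(T_t)$ be the conditional mean of $D_t$. Both lie in $[-1-a_t,1]$. On an interval inside one epoch, the number of times the first test is planned differs from $w$ times the length by less than one. An interval of length $n$ meets at most $2+\log_2n$ epochs. Hence, on $E_\ell\cap\{\sigma<\infty\}$,
\[
\sum_{t=\sigma+1}^{\sigma+n}\mu_t\ge dn-(2+A)(2+\log_2n)\ge\frac{dn}{2}-K_0\qquad(n\ge1),
\]
where $K_0\ge0$ depends only on $d$ and $A$.

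Take $\ell\ge n_0$ so large that $2\sqrt{\ell/n_0}\ge1+A$ and $u=\ell-1-A-K_0>0$. On $E_\ell$, run $\ell$ can end only if $B_{\sigma+n}<1+A$ after some number $n\ge1$ of its steps. This forces
\[
\sum_{t=\sigma+1}^{\sigma+n}(D_t-\mu_t)\I(a_t\le A)\le-u-\frac{dn}{2}.
\]
The summands are martingale differences bounded by $2+A$. By the Azuma--Hoeffding inequality,
\[
\PP(\text{run $\ell$ starts and ends})\le\PP(E_\ell^c)+\sum_{n\ge1}\exp\Big(-\frac{ud+d^2n/4}{2(2+A)^2}\Big),
\]
which tends to $0$ as $\ell\to\infty$. By Step 2, almost surely there are finitely many probes, and the last one is followed by a run that never ends.

\medskip\noindent\textbf{Step 4: The limit.} The planned tests are used from some time on. The strong law for bounded martingale differences gives $R_t=\sum_{2<j\le t}r(T_j)+o(t)$. Replacing $r(T_j)$ by $r_k$ throughout epoch $k$ changes this sum by at most one per epoch. Since $r_k\to\rho(\beta)$, we obtain $R_t/t\to\rho(\beta)$. \qed

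\subsection{Proof of Theorem~\ref{thm:rate}(b)--(d)}

We use a Neyman--Pearson construction to place a least favorable null component inside $Q$.

\begin{lemma}\label{lem:np}
For every Borel $\varphi:[0,\infty)\to[0,1]$ there are $a\ge0$ and a Borel $h:[0,\infty)\to[0,1]$ such that $\E[h(e)(e-1)]\le0$ and $\E[h(e)\varphi(e)]=\kappa(\varphi,a)$.
\end{lemma}

\begin{proof}
For $a>0$ let $J(a)=\E[(e-1)\I\{\varphi(e)>a(e-1)\}]$. This function is finite, nonincreasing and right-continuous, and it tends to $-m$ as $a\to\infty$. Its left limit is given by the same formula with $\ge$ in place of $>$. Let $a=\inf\{a'>0:J(a')\le0\}$.

If $a>0$, then $J(a)\le0\le J(a-)$. Let $h(x)$ be $1$, $\zeta$ or $0$ according as $\varphi(x)-a(x-1)$ is positive, zero or negative. Take the least $\zeta\in[0,1]$ for which $\E[h(e)(e-1)]=0$. Then
\[
\E[h(e)\varphi(e)]=\E[h(e)\{\varphi(e)-a(e-1)\}]=\kappa(\varphi,a).
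\]
If $a=0$, let $h(x)=\I\{\varphi(x)>0\text{ or }x<1\}$. Monotone convergence gives $\E[h(e)(e-1)]=J(0+)\le0$, and $\E[h(e)\varphi(e)]=\E\varphi(e)=\kappa(\varphi,0)$.
\end{proof}

\noindent\textbf{Part (b).} We build a stream recursively. Given the past, let $\varphi_t$ be the rule's rejection function. Take $a_t$ and $h_t$ from Lemma~\ref{lem:np}; the construction there is Borel in the threshold. Draw $N_t$ with $\PP(N_t=1)=\int h_t\,dQ$. Then draw $e_t$ from the law proportional to $h_t\,dQ$ if $N_t=1$, and to $(1-h_t)\,dQ$ otherwise. With $\F_t$ generated by $e_1,\dots,e_t$ and $N_1,\dots,N_{t+1}$, condition \eqref{eq:valid} holds.

Given $(e_j,N_j)_{j<t}$, the variable $e_t$ has law $Q$, so the $e$-values are i.i.d. The conditional means of $\delta_t$ and $N_t\delta_t$ are $r(\varphi_t,a_t)$ and $\kappa(\varphi_t,a_t)$. Let $\bar r_n$ and $\bar\kappa_n$ be their averages over $t\le n$. These are the rate and mean cost of a mixture of threshold tests. Almost surely, $R_n/n-\bar r_n\to0$ and $V_n/n-\bar\kappa_n\to0$.

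Suppose the rule achieves $r>\rt(\alpha)$. By continuity, there are $\alpha'>\alpha$ and $r'$ with $\rt(\alpha')<r'<r$. With probability tending to one, $\bar r_n\ge r'$, and then $\bar\kappa_n>\alpha'\bar r_n$ by the definition of $\rt$. Hence $\liminf\FDR(n)\ge\alpha'$, a contradiction.

\medskip\noindent\textbf{Part (c).} Fix $n$ and $r>0$ with $p=\PP(R_n\ge rn)>0$. Define
\[
\varphi(x)=r\sum_{j=1}^n\E\Big[\frac{\delta_j\,\I(R_n\ge rn)}{R_n\vee1}\,\Big|\,e_j=x\Big].
\]
Then $0\le\varphi\le1$ and $\E\varphi(e)=rp$. Take $a$ and $h$ from Lemma~\ref{lem:np}. Given the $e$-values and the procedure's randomization, label each $j$ null independently with probability $h(e_j)$. Conditionally on the labels, the $e$-values are independent and the null ones have mean at most one. So the FDR guarantee applies for each value of the labels. Averaging over the labels gives
\[
\alpha\ge\E\sum_{j=1}^n\frac{\delta_jh(e_j)}{R_n\vee1}\ge\frac{\E[h(e)\varphi(e)]}{r}=\frac{\kappa(\varphi,a)}{r}.
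\]
Thus the test $(\varphi,a)$ is feasible at level $\alpha/p$, and $rp\le\ra(\alpha/p)$. If rate $r$ is achieved, then $p\to1$, and continuity gives $r\le\ra(\alpha)$.

\medskip\noindent\textbf{Part (d).} Let $x_1,\dots,x_n$ be any sequence on which the rule makes no discovery, and let $\alpha_1,\dots,\alpha_n$ be its levels along this sequence. Consider the following stream with null set $\{j\le n:x_j<1\}$. It follows $x$, except that at step $j$ it jumps to $1/\alpha_j$ with probability $p_j=\alpha_j(1-x_j)_+$. After a jump, all $e$-values are $0$. Each null conditional mean is at most $(1-x_j)+x_j=1$, and $\FDR(n)=1-\prod_j(1-p_j)$. Validity therefore implies
\begin{equation}\label{eq:path}
\sum_{j\le n}\alpha_j(1-x_j)_+\le\Lambda:=-\log(1-\alpha).
\end{equation}

Return to i.i.d.\ $e$-values, and let $q_j=Q\{x:\alpha_jx\ge1\}$. Then $q_j\le K\alpha_j$ and $1-q_j\ge Q[0,1)\ge m$, so $-\log(1-q_j)\le q_j/(1-q_j)\le K\alpha_j/m$. Let $\tilde\E$ be the expectation when each $e_j$ is drawn from $Q$ conditioned on $\alpha_je_j<1$. Under this law, \eqref{eq:path} holds on every path, and $(1-e_j)_+$ has conditional mean at least $m$. Hence $\tilde\E\sum_{j\le n}\alpha_j\le\Lambda/m$. By Jensen's inequality,
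\[
\PP(R_n=0)=\tilde\E\prod_{j\le n}(1-q_j)\ge\exp(-K\Lambda/m^2)=(1-\alpha)^{K/m^2}.
\]
Let $n\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:compare}}
Let $T_j'=(\varphi_j,a_j)$ if $a_j\le1/m$, and $T_j'=(\varphi_j,0)$ otherwise. Let $\bar r_t$ and $\bar\kappa_t$ be the averages of $r(T_j')$ and $\kappa(T_j')$ over $j\le t$. Put $\tilde C_j=\Cs_j$ in the first case and $\tilde C_j=(1-e_j)_+/m$ in the second. Then $\tilde C_j\le\min\{\Cs_j,1+1/m\}$, and the conditional mean of $\tilde C_j$ is at least $\kappa(T_j')$. By the strong law for bounded martingale differences, almost surely,
\begin{equation}\label{eq:avg}
R_t/t=\bar r_t+o(1),\qquad\bar\kappa_t\le\frac1t\sum_{j\le t}\Cs_j+o(1).
\end{equation}

\noindent\textbf{Part (a).} Since $R_{j-1}+1\le j$, we have $\sum_j\Cs_j/j\le\alpha$. Kronecker's lemma and \eqref{eq:avg} give $\bar\kappa_t\to0$. By \eqref{eq:basic} and concavity,
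\[
\bar r_t\le\bar\kappa_t+\int\min\{1,\bar\kappa_t(x-1)_+/m\}\,Q(dx)\longrightarrow0.
\]
The three SCORE procedures keep $\Fhat_{\mathrm S}(t)\le\alpha$, so they are covered by Proposition~\ref{prop:cost}.

\medskip\noindent\textbf{Part (b).} The SCORE$^+$ procedures use the costs of Proposition~\ref{prop:cost} and keep $\sum_{j\le t}\CS_j\le\alpha(R_t\vee1)$ \citep[Proposition 5.3 and Theorem 5.4]{score}. Put $\nu=\E[e\,\I(e<1)]>0$, and let $\bar\alpha_t$ be the average level. Proposition~\ref{prop:cost}, \eqref{eq:avg} and the strong law give
\[
\bar\kappa_t+\nu\bar\alpha_t\le\alpha\bar r_t+o(1).
\]
Let $r_1=\rt(\alpha/2)>0$, and choose $c_1$ with $Q[c_1,\infty)\le r_1/2$. Separating the levels below and above $1/c_1$ gives $\bar r_t\le r_1/2+c_1\bar\alpha_t$. Set
\[
\beta_0=\max\{\alpha/2,\ \alpha-\nu r_1/(2c_1)\}.
\]
Let $(r,\kappa)$ be a limit point of $(\bar r_t,\bar\kappa_t)$. If $r<r_1$, then $r\le\rt(\beta_0)$. If $r\ge r_1$, then $\kappa\le\alpha r-\nu r_1/(2c_1)\le\beta_0r$, and (P2) gives the same bound.

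Finally, suppose $\rt(\beta_0)<Q(1,\infty)$ and $\beta>\beta_0$. Some threshold test with slope $0$ has rate $r'>\rt(\beta_0)$ and mean cost at most $1$. Fix $w>0$ with $w\le(1-w)(\beta-\beta_0)\rt(\beta_0)/2$. Take any mixture that is feasible for $\beta_0$ and has rate at least $\rt(\beta_0)/2$, and mix in this test with weight $w$. The result is feasible for $\beta$. Hence $\rt(\beta)\ge(1-w)\rt(\beta_0)+wr'>\rt(\beta_0)$. \qed

\subsection{Proof of Corollary~\ref{cor:contain}}
Run the SCORE procedure unchanged, with levels $\alpha_j$ and counts $R_j$, and record its savings
\[
s_t=\sum_{j\le t}\frac{\alpha_je_j\I(e_j<1)}{R_{j-1}+1}\le\alpha .
\]
Fix any $n_1\ge1$, and let $\sigma$ be the first $t\ge n_1$ with $s_t>0$. From time $\sigma+1$, also run a fresh copy of the threshold version of LEDGER, with $(s_\sigma,s_\sigma/2)$ in place of $(\alpha,\beta)$. Reject whenever either component rejects. This is a threshold rule, and its FDP is at most the sum of the FDPs of the two components.

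By Theorem~\ref{thm:retro} with $g\equiv0$ and Proposition~\ref{prop:cost}, the first component has $\FDR(t)\le\alpha-\E s_t$. By Proposition~\ref{prop:valid}, applied conditionally on $\F_\sigma$, the second has $\FDR(t)\le\E[s_\sigma\I(\sigma\le t)]\le\E s_t$. So the combined rule is valid at level $\alpha$.

If $Q(0,1)>0$, then $\sigma<\infty$ almost surely, and the $e$-values after $\sigma$ are again i.i.d.\ with law $Q$. Under \eqref{eq:tail}, Theorem~\ref{thm:rate}(a) shows that the second component alone has limiting rate $\rt(s_\sigma/2)>0$. \qed

\end{document}
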